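\documentclass[reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage{mathpazo}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vep}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\ESD}{ESD}

\begin{document}

\title[Laplacian of a generalized Wigner matrix]{A short proof of the spectral limit theorem for the Laplacian of a generalized Wigner matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Laplacian matrix, variance profile, graphon, empirical spectral distribution, method of moments}
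\subjclass[2020]{60B20, 05C80}

\begin{abstract}
In this article, we give a short proof of a theorem of Chatterjee and Hazra on the Laplacian of a symmetric random matrix with independent entries. The variances are assumed to be bounded and to converge to a graphon in the cut metric, and the entries to satisfy Lindeberg's condition. The theorem says that the empirical spectral distribution of the centered and scaled Laplacian converges in probability to a symmetric law, whose moments are sums of tree densities. Our proof consists of one inequality, which controls the effect of changing an edge weight, and one count of walks. It needs no Gaussian replacement, no decoupling of the diagonal and no second moment combinatorics. Under the same assumptions we also show that the convergence is almost sure, and that the limit has unbounded support unless the graphon vanishes almost everywhere.
\end{abstract}

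\maketitle

\section{Introduction}\label{sec:intro}

Put independent random weights on the edges of the complete graph on $N$ vertices. The Laplacian, or Markov matrix, carries these weights off the diagonal, and its diagonal is chosen so that every row sums to zero. After centering, the diagonal and off-diagonal parts contribute to the spectrum on the same scale $\sqrt N$. The first is a function of the second, and this dependence is the main obstacle to finding the limit of the empirical spectral distribution (ESD).

For centered i.i.d.\ weights of unit variance, Bryc, Dembo and Jiang \cite{BDJ} proved that the limit is the free convolution of the semicircle and standard Gaussian laws. They truncated the entries, expanded traces, and proved concentration of the moments. Ding and Jiang \cite{DJ} extended this to independent weights with a common mean and variance, under a moment condition of order greater than four. When the variances differ and converge to a graphon, Zhu \cite{Zhu} expressed the limiting moments of the adjacency matrix through homomorphism densities of trees. Chakrabarty, Hazra, den Hollander and Sfragara \cite{CHHS} treated the Laplacian of inhomogeneous Erd\H{o}s--R\'enyi graphs.

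The Laplacian with a general bounded variance profile, under Lindeberg's condition and graphon convergence, is the subject of the main theorem of Chatterjee and Hazra \cite[Theorem 2.1]{CH}. Theirs is the only proof we know at this level of generality. It has four stages. The entries are first made Gaussian by an invariance principle for Stieltjes transforms. The diagonal is then replaced by an independent one, using a lemma of \cite{CHHS}. Next, the mixed moments of the two matrices are shown to converge in $L^2$, by means of non-crossing partitions and their Kreweras complements. Finally, unbounded support is deduced from the limit laws of the two matrices and Weyl's inequality. Gaussian replacement and decoupling are also used in the later work \cite{HM} on scale-free percolation.

\medskip
\noindent{\bf Main contribution of the article:} We prove this theorem, with its moment formula and under the same assumptions, without separating the diagonal from the rest of the matrix. Two observations suffice.

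First, increasing one edge weight moves all the eigenvalues in the same direction, so their total displacement can be read from the trace. The resulting inequality (Lemma~\ref{lem:edge}) gives both truncation and concentration. Only \emph{expected} moments of a matrix with small entries remain to be computed.

Second, the trace of a power of the Laplacian is a sum over walks that at each step either cross an edge or touch it without moving. Wigner's counting argument \cite{Wigner} applies to these walks as it stands. In the walks that survive, the touched edges are pendant and each is touched twice. This accounts for both the extra leaves and the Gaussian moments in the formula of \cite{CH}. The formula has nonnegative terms, and a single one of them shows that the support is unbounded.

The ingredients have precedents. Expanding the traces of a Laplacian directly is the approach of \cite{BDJ,DJ}. For sparse graphs, walks with a second kind of step for the diagonal appear in Bauer and Golinelli \cite{BG} and in Khorunzhy, Shcherbina and Vengerovsky \cite{KSV}. Trees with a second class of edges, allowed only as leaves, were proposed by Khorunzhy and Vengerovsky \cite[Remark 4]{KV}. The passage from trees to graphons follows \cite{Zhu}. Lemma~\ref{lem:edge} is an elementary case of Lidskii's trace norm inequality, and deriving concentration of an ESD from a perturbation bound is a familiar device (see \cite{GL}). Our contribution is to combine these so that the four stages above are not needed. We use no random matrix theorem. The other results of \cite{CH}, on multiplicative graphons and on the spectral norm, are not considered here.

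\medskip
\noindent{\bf Outline of the article:} Section~\ref{sec:result} contains the assumptions, the statement of Theorem~\ref{thm:main} and the description of the moments. Two examples follow in Section~\ref{sec:examples}. The whole proof of Theorem~\ref{thm:main} is in Section~\ref{sec:proof}. The Appendix, which that proof does not use, strengthens the convergence to almost sure convergence.

\section{The setup and the results}\label{sec:result}

\subsection{Laplacian matrix}
For each $N$, let $\{X_{i,j}:1\le i\le j\le N\}$ be independent real random variables with finite variances $\sigma_{i,j}^2$, and set $X_{j,i}=X_{i,j}$. Their laws may depend on $N$. The Laplacian $\Delta_N$ and its centered and scaled version are given by
\[
\Delta_N(i,j)=X_{i,j}\quad(i\ne j),\qquad
\Delta_N(i,i)=-\sum_{j\ne i}X_{i,j},\qquad
\Delta_N^0=\frac{\Delta_N-\E\Delta_N}{\sqrt N}.
\]
If $M$ is a real symmetric $N\times N$ matrix with eigenvalues $\lambda_1(M)\ge\dots\ge\lambda_N(M)$, we write $\ESD(M)=N^{-1}\sum_i\delta_{\lambda_i(M)}$. We also write $[N]=\{1,\dots,N\}$.

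\subsection{Graphons}
A \emph{graphon} is a symmetric measurable function $W:[0,1]^2\to[0,1]$. A symmetric $N\times N$ matrix with entries in $[0,1]$ has an \emph{empirical graphon}, equal to the $(i,j)$ entry on the square $[\frac{i-1}N,\frac iN)\times[\frac{j-1}N,\frac jN)$. The cut metric is
\[
\delta_\Box(U,W)=\inf_\phi\ \sup_{S,S'\subseteq[0,1]}\Big|\int_{S\times S'}\big(U(u,v)-W(\phi(u),\phi(v))\big)\,du\,dv\Big|,
\]
where $\phi$ runs over measure preserving bijections of $[0,1]$ and $S,S'$ over measurable sets. In particular $\delta_\Box(U,W)\le\|U-W\|_{L^1}$. The homomorphism density of a finite simple graph $G$ is
\[
t(G,W)=\int_{[0,1]^{V(G)}}\prod_{\{i,j\}\in E(G)}W(u_i,u_j)\prod_{i\in V(G)}du_i .
\]
The only fact about graphons that we need is the counting lemma \cite[Lemma 10.23]{Lovasz}:
\begin{equation}\label{eq:counting}
|t(G,U)-t(G,W)|\le |E(G)|\,\delta_\Box(U,W).
\end{equation}

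\subsection{Limiting spectral distribution of the Laplacian}
The assumptions are those of \cite{CH}, except that variances are allowed to vanish.
\begin{enumerate}[label=\textbf{L.\arabic*}]
\item\label{L1} ({\bf Bounded variance}) $\sigma_{i,j}^2\le1$ for all $i,j$ and $N$. Any other uniform bound reduces to this one by scaling.
\item\label{L2} ({\bf Lindeberg's condition}) For every $\eta>0$,
\[
\lim_{N\to\infty}\frac1{N^2}\sum_{i,j=1}^N\E\Big[|X_{i,j}-\E X_{i,j}|^2\,\one\big(|X_{i,j}-\E X_{i,j}|\ge\eta\sqrt N\big)\Big]=0.
\]
\item\label{L3} ({\bf Graphon convergence}) The empirical graphons $W_N$ of the matrices $(\sigma_{i,j}^2)$ satisfy $\delta_\Box(W_N,W)\to0$ for some graphon $W$.
\end{enumerate}

\begin{theorem}\label{thm:main}
Assume \ref{L1}--\ref{L3}. There is exactly one probability measure $\nu$ on $\mathbb R$ whose moments are the numbers $\beta_n$ in \eqref{eq:moments} below. It is symmetric, and
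\[
\lim_{N\to\infty}\ESD(\Delta_N^0)=\nu\quad\text{weakly in probability}.
\]
If $\int W>0$, in particular if $W>0$ on a nonempty open set, then $\nu$ has unbounded support. Otherwise $\nu=\delta_0$.
\end{theorem}

This is the theorem of Chatterjee and Hazra, who state the support assertion under the open set condition. A few more lines improve the mode of convergence.

\begin{prop}\label{prop:as}
Assume \ref{L1}--\ref{L3}, with all the matrices defined on one probability space. Then $\ESD(\Delta_N^0)\to\nu$ weakly almost surely.
\end{prop}

\subsection{Description of the moments}\label{sec:moments}
A \emph{rooted planar tree} is a rooted tree in which the children of each vertex are ordered. Its depth-first tour starts and ends at the root and crosses every edge once in each direction.

Take a word $\omega\in\{a,b\}^{2k}$ containing an even number $m$ of letters $a$, and a rooted planar tree $T$ with $m/2$ edges. Start at the root and read $\omega$ from left to right. On reading $a$, make the next step of the depth-first tour; on reading $b$, pause. Let $n_s$ be the number of pauses made at the vertex $s$. We denote by $\mathcal R_k$ the set of pairs $(\omega,T)$ for which every $n_s$ is even. For such a pair, let $\widetilde T$ be the tree obtained by attaching $n_s/2$ new leaves to each vertex $s$ of $T$. Set $\beta_0=1$ and
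\begin{equation}\label{eq:moments}
\beta_{2k-1}=0,\qquad
\beta_{2k}=\sum_{(\omega,T)\in\mathcal R_k}t(\widetilde T,W)\prod_{s\in V(T)}(n_s-1)!!,\qquad k\ge1.
\end{equation}
Here $(n-1)!!$ is the number of pairings of $n$ objects, with $(-1)!!=1$. It is also the $n$th moment of a standard Gaussian variable, so \eqref{eq:moments} is the formula of \cite[Section 2.5]{CH}, where the words are indexed as the terms of $(a+b)^{2k}$.

\begin{example}
Let $T$ be a single edge. The word $babbab$ makes two pauses at each vertex, so $\widetilde T$ is a path with three edges. The word $ababbb$ makes three pauses at the root and one at its child, and does not contribute.
\end{example}

\begin{remark}
Write $d(u)=\int_0^1W(u,v)\,dv$. The words $aa$ and $bb$ give $\beta_2=2\int d$. For $k=2$, every $\widetilde T$ is a path with two edges. The word $aaaa$ has two trees, $bbbb$ has weight $3$, and each of $aabb$, $baab$, $bbaa$, $abba$ has weight $1$. Hence $\beta_4=9\int d^2$.
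\end{remark}

\section{Some examples}\label{sec:examples}

\subsection{Constant variance}
Let $W\equiv1$. Then $\beta_{2k}$ counts the pairs $(\omega,T)$ together with a pairing of the pauses at each vertex. The tree $T$ is encoded by the non-crossing pairing of the letters $a$ that matches the two crossings of each edge. Two pauses occur at the same vertex exactly when the pair they form crosses none of these pairs. We are therefore counting pairings $\pi$ of $[2k]$ with a marked set of pairs, each of which is crossed by no other pair of $\pi$. If $h(\pi)$ is the number of uncrossed pairs, this gives $\beta_{2k}=\sum_\pi2^{h(\pi)}$. By \cite[(3.1) and Proposition A.5]{BDJ}, these are the even moments of the free convolution of the semicircle and standard Gaussian laws.

\subsection{Inhomogeneous Erd\H{o}s--R\'enyi graphs}
Let $W$ be a continuous graphon, and let $\vep_N\in(0,1)$ satisfy $\vep_N\to0$ and $N\vep_N\to\infty$. Join distinct vertices $i,j$ independently with probability $\vep_NW(i/N,j/N)$. Let $X_{i,j}$ be the indicator of this edge divided by $\sqrt{\vep_N}$, and let $X_{i,i}=0$. For $i\ne j$ the variance is $W-\vep_NW^2$ evaluated at $(i/N,j/N)$, which gives \ref{L1} and \ref{L3}. The bound $|X_{i,j}-\E X_{i,j}|\le\vep_N^{-1/2}=o(\sqrt N)$ gives \ref{L2}. So the ESD of the centered graph Laplacian, divided by $\sqrt{N\vep_N}$, converges weakly almost surely to $\nu$. This is the model of \cite{CHHS}.

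\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Besides \eqref{eq:counting}, we use three textbook facts.
\begin{itemize}
\item \emph{Monotonicity} \cite[Section 4.3]{HJ}. If $M,M'$ are symmetric and $M-M'$ is positive semidefinite, then $\lambda_i(M)\ge\lambda_i(M')$ for all $i$.
\item \emph{The Efron--Stein inequality} \cite[Theorem 3.1]{BLM}. Let $x$ have independent coordinates, and let $x^e$ be $x$ with the coordinate $x_e$ replaced by an independent copy. If $F(x)$ is square integrable, then $\Var F(x)\le\frac12\sum_e\E(F(x)-F(x^e))^2$.
\item \emph{The method of moments} \cite[Appendix B]{BS}. Suppose that, for every $n$, the $n$th moments of probability measures $\rho_N$ converge to $\beta_n$, and that $\limsup_k k^{-1}\beta_{2k}^{1/2k}<\infty$. Then exactly one probability measure has the moments $\beta_n$, and $\rho_N$ converges to it weakly.
\end{itemize}

\subsection{Preparatory lemmas}
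The letter $e=\{i,j\}$ runs over the $\binom N2$ edges of the complete graph on $[N]$. Let $v_e$ be the difference of the $i$th and $j$th coordinate vectors. For real weights $y=(y_e)$, put
\[
\Delta(y)=-\sum_e y_e\,v_ev_e^{\mathsf T}.
\]
Then $\Delta_N^0=\Delta(x)$, where the weights $x_{\{i,j\}}=(X_{i,j}-\E X_{i,j})/\sqrt N$ are independent and centered, with $\E x_e^2\le1/N$. For a bounded $1$-Lipschitz function $f:\mathbb R\to\mathbb R$, write
\[
F(y)=\int f\,d\ESD(\Delta(y)).
\]

\begin{lemma}\label{lem:edge}
For all weights $y,y'$ we have $|F(y)-F(y')|\le\frac2N\sum_e|y_e-y'_e|$. Consequently $\Var F(x)\le2/N$.
\end{lemma}

\begin{proof}
We may suppose that $y$ and $y'$ differ at a single edge, with $y_e<y_e'$. Then $\Delta(y)-\Delta(y')=(y'_e-y_e)v_ev_e^{\mathsf T}$ is positive semidefinite. By monotonicity,
\[
N|F(y)-F(y')|\le\sum_i\big(\lambda_i(\Delta(y))-\lambda_i(\Delta(y'))\big)=\Tr\big(\Delta(y)-\Delta(y')\big)=2(y'_e-y_e).
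\]
The Efron--Stein inequality now gives $\Var F(x)\le4N^{-2}\sum_e\E x_e^2\le2/N$.
\end{proof}

\begin{lemma}[Truncation]\label{lem:trunc}
There are numbers $\eta_N\to0$ and independent centered weights $y_e$, with $|y_e|\le2\eta_N$ and $\E y_e^2\le1/N$, such that:
\begin{enumerate}[label=(\roman*)]
\item $\E|F(x)-F(y)|\to0$ for every bounded $1$-Lipschitz $f$;
\item $\delta_\Box(U_N,W)\to0$, where $U_N$ is the empirical graphon of the matrix with entries $N\E y_{\{i,j\}}^2$ off the diagonal and $0$ on it.
\end{enumerate}
\end{lemma}

\begin{proof}
By \ref{L2}, $L_N(\eta):=N^{-1}\sum_e\E[x_e^2\one(|x_e|\ge\eta)]\to0$ for each $\eta>0$. Hence $L_N(\eta_N)/\eta_N\to0$ if $\eta_N$ decreases to $0$ slowly enough. Put
\[
r_e=x_e\one(|x_e|\ge\eta_N),\qquad y_e=x_e-r_e+\E r_e .
\]
Thus $y_e$ is the centered version of $x_e\one(|x_e|<\eta_N)$, and $|y_e|\le2\eta_N$. Moreover,
\[
\E|x_e-y_e|\le2\E|r_e|\le\frac{2\E r_e^2}{\eta_N},\qquad
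\E x_e^2-\E y_e^2=\E r_e^2+(\E r_e)^2\in[0,2\E r_e^2].
\]
The first bound and Lemma~\ref{lem:edge} give $\E|F(x)-F(y)|\le4L_N(\eta_N)/\eta_N$, which proves (i). The second gives $\E y_e^2\le1/N$ and $\|U_N-W_N\|_{L^1}\le4L_N(\eta_N)+1/N$, so (ii) follows from \ref{L3}.
\end{proof}

A \emph{walk} of length $n$ is a sequence of vertices $w=(i_0,j_1,i_1,\dots,j_n,i_n)$ such that
\[
j_\ell\ne i_{\ell-1},\qquad i_\ell\in\{i_{\ell-1},j_\ell\}\qquad(1\le\ell\le n).
\]
Think of $i_\ell$ as the position of the walker after $\ell$ steps. Step $\ell$ \emph{uses} the edge $e_\ell=\{i_{\ell-1},j_\ell\}$. It \emph{crosses} this edge if $i_\ell=j_\ell$, and \emph{touches} it if $i_\ell=i_{\ell-1}$. The walk is \emph{closed} if $i_n=i_0$. The edges used form a connected simple graph $G_w$.

Two walks have the same \emph{shape} if they differ by a relabelling of the vertices. There are finitely many shapes of each length. Each shape is realised on $[N]$ exactly once for every injective map from its vertices to $[N]$. We call a closed walk a \emph{double tree} if $G_w$ is a tree and each of its edges is used exactly twice.

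\begin{lemma}\label{lem:trees}
A double tree makes an even number of touches. The sum of $t(G_w,W)$ over the shapes of double trees of length $2k$ equals $\beta_{2k}$.
\end{lemma}

\begin{proof}
Deleting an edge disconnects a tree, so a closed walk crosses that edge equally often in the two directions. Each edge of a double tree is therefore either crossed once in each direction or touched twice. This proves the first claim.

The positions $i_\ell$ and the crossed edges form a subtree $T$, which we root at $i_0$. Order the children of each vertex by the time of their first visit. The crossing steps are then the depth-first tour of $T$. A touched edge has an endpoint in $T$. Since $G_w$ has no cycle, its other endpoint lies outside $T$, and different touched edges have different outer endpoints. So each touched edge joins $T$ to a leaf of its own, and both touches are made from its endpoint in $T$.

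Write $a$ for each crossing and $b$ for each touch. The shape then determines a pair $(\omega,T)\in\mathcal R_k$ and a pairing of the $n_s$ pauses at each vertex $s$, and $G_w$ is isomorphic to $\widetilde T$. Conversely, these data determine exactly one double tree shape: follow the tour, and give each pair of pauses a new leaf to touch. There are $\prod_s(n_s-1)!!$ choices of the pairings, which gives \eqref{eq:moments}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
Let $y$ be as in Lemma~\ref{lem:trunc}, and let $\rho_N=\E\,\ESD(\Delta(y))$.

\subsubsection{\textbf{Convergence of moments}}
The entries of the Laplacian can be written as
\[
\Delta(y)(i,i')=\sum_{j\ne i}y_{\{i,j\}}\big(\one(i'=j)-\one(i'=i)\big).
\]
Multiplying out, we obtain for $n\ge1$
\begin{equation}\label{eq:expansion}
\int\lambda^n\,d\rho_N(\lambda)=\frac1N\E\Tr\Delta(y)^n=\frac1N\sum_w(-1)^{\#\text{touches}}\,\E[y_{e_1}\cdots y_{e_n}],
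\end{equation}
where $w$ runs over the closed walks of length $n$ on $[N]$.

Fix a shape whose graph $G$ has $p$ vertices and $q$ edges. If some edge is used only once, the expectation vanishes. Otherwise $2q\le n$, and an edge used $r\ge2$ times gives a factor $|\E y_e^r|\le(2\eta_N)^{r-2}/N$. At most $N^p$ walks have this shape, so their contribution to \eqref{eq:expansion} is at most
\[
N^{p-1-q}(2\eta_N)^{n-2q}
\]
in absolute value. As $G$ is connected, $p\le q+1$. The bound therefore tends to $0$ unless $p=q+1$ and $n=2q$, that is, unless the shape is a double tree. In particular, the odd moments tend to $0$.

For a double tree the sign is positive by Lemma~\ref{lem:trees}, and the contribution is
\[
\frac1{N^p}\sum_{\substack{\phi:V(G)\to[N]\\ \text{injective}}}\ \prod_{\{s,s'\}\in E(G)}N\,\E y_{\{\phi(s),\phi(s')\}}^2=t(G,U_N)+O(1/N),
\]
because only $O(N^{p-1})$ maps fail to be injective. This tends to $t(G,W)$ by Lemma~\ref{lem:trunc}(ii) and \eqref{eq:counting}. Summing over shapes with Lemma~\ref{lem:trees}, we find that the $n$th moment of $\rho_N$ tends to $\beta_n$.

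\subsubsection{\textbf{Existence and uniqueness of the limit}}
In \eqref{eq:moments} there are at most $4^k$ words, and at most $4^k$ trees for each word. The product $\prod_s(n_s-1)!!$ counts some of the pairings of at most $2k$ objects, and $t(\widetilde T,W)\le1$. Hence
\[
\beta_{2k}\le16^k(2k-1)!!\le(32k)^k .
\]
By the method of moments, exactly one probability measure $\nu$ has the moments $\beta_n$, and $\rho_N\to\nu$ weakly. The reflection of $\nu$ has the same moments, so $\nu$ is symmetric.

For every bounded $1$-Lipschitz $f$, Lemma~\ref{lem:trunc}(i) now gives
\begin{equation}\label{eq:mean}
\E F(x)=\int f\,d\rho_N+o(1)\longrightarrow\int f\,d\nu .
\end{equation}
Since $\Var F(x)\to0$ by Lemma~\ref{lem:edge}, $\int f\,d\ESD(\Delta_N^0)\to\int f\,d\nu$ in probability. Countably many such $f$ determine weak convergence, so $\ESD(\Delta_N^0)\to\nu$ weakly in probability.

\subsubsection{\textbf{Unbounded support}}
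All terms of \eqref{eq:moments} are nonnegative. Keep only the word $b^{2k}$, for which $T$ is a single vertex and $\widetilde T$ is a star with $k$ edges. By Jensen's inequality,
\[
\beta_{2k}\ge(2k-1)!!\int_0^1\Big(\int_0^1W(u,v)\,dv\Big)^kdu\ge k!\,\Big(\int W\Big)^k .
\]
If $\int W>0$, then $\beta_{2k}^{1/2k}\to\infty$, so $\nu$ cannot have bounded support. If $\int W=0$, then $\beta_2=0$ and $\nu=\delta_0$. \qed

\section*{Appendix}

We prove Proposition~\ref{prop:as} by replacing the Efron--Stein inequality with the usual exponential martingale estimate, in the manner of \cite{Freedman}.

\begin{proof}[Proof of Proposition \ref{prop:as}]
Let $f$ be continuously differentiable with compact support, scaled so that $\sup|f'|\le1/2$ and $\int|f'|\le1$. Put $S(y)=\Tr f(\Delta(y))$. If $y$ and $y'$ differ only at the edge $e$, then
\[
|S(y)-S(y')|\le\min\{|y_e-y'_e|,\,1\}.
\]
The first bound is Lemma~\ref{lem:edge} applied to $2f$. For the second, $\Delta(y)-\Delta(y')$ has rank at most one, so the two spectra interlace \cite[Section 4.3]{HJ}. The intervals between $\lambda_i(\Delta(y))$ and $\lambda_i(\Delta(y'))$ thus have disjoint interiors, and $|S(y)-S(y')|\le\int|f'|$.

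Order the edges. Let $\mathcal F_e$ be generated by the weights of $x$ up to and including $e$, and $\mathcal F_{e-}$ by those before $e$. Then $S(x)-\E S(x)$ is the sum of the martingale differences
\[
D_e=\E[S(x)-S(x^e)\mid\mathcal F_e].
\]
The bound above gives $|D_e|\le1$ and, by Jensen's inequality, $\E[D_e^2\mid\mathcal F_{e-}]\le2\E x_e^2\le2/N$. Since $\exp(u)\le1+u+u^2$ for $|u|\le1$, successive conditioning yields
\[
\E\exp\big(\theta(S(x)-\E S(x))\big)\le(1+2\theta^2/N)^{\binom N2}\le\exp(\theta^2N),\qquad|\theta|\le1 .
\]
For $0<\vep\le2$, Markov's inequality with $\theta=\pm\vep/2$ gives
\[
\mathbb P\big(|S(x)-\E S(x)|\ge\vep N\big)\le2\exp(-\vep^2N/4).
\]
By the Borel--Cantelli lemma and \eqref{eq:mean}, $\int f\,d\ESD(\Delta_N^0)\to\int f\,d\nu$ almost surely. Apply this to countably many $f$ whose linear span is dense in $C_0(\mathbb R)$. Almost surely, $\ESD(\Delta_N^0)$ then converges vaguely to $\nu$. As $\nu$ is a probability measure, the convergence is weak.
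\end{proof}

\end{document}
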